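# Tight Rank Bounds for Factorized Optimization on Positive Semidefinite Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—Clustering relaxations over positive semidefinite stochastic matrices can be solved through a factorization $X=YY^\top$ with $p$ columns, provided that the optimal solution has low rank. This paper determines what the factorization loses without that assumption. For the $k$-means relaxation on $n$ points with $k$ fixed, the worst-case fraction of the relaxation's explained variance that is retained at rank $p$ is $\Theta(\log p/\log n)$. A constant-factor guarantee therefore needs polynomial rank, whereas on the elliptope the corresponding fraction is $1-\Theta(1/p)$. The fraction also jumps at rank $\sqrt n$. It tends to $1$ when $p\gg\sqrt n$, despite the quadratic number of constraints, and to exactly $1/2$ when $n^{1/3}\log n\ll p\ll\sqrt n$. Bounds with the same threshold are derived for least-squares similarity clustering.

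**Index Terms**—Low-rank factorization, doubly stochastic matrices, graph-based clustering, Grothendieck inequalities, dimension reduction.

## 1 INTRODUCTION

Several convex approaches to clustering optimize over matrices that are positive semidefinite (PSD), entry-wise nonnegative, and have unit row sums. Douik and Hassibi [1] apply the Burer–Monteiro factorization [2] to this set and develop the Riemannian geometry of

$$\mathcal M_p^n=\{Y\in\mathbb R^{n\times p}\mid \operatorname{Rank}(Y)=p,\ YY^\top>0,\ YY^\top\mathbf 1=\mathbf 1\}.$$

They assume that the convex problem has a low-rank solution, and they increase $p$ until an optimality test is passed.

This paper asks how good the best point of $\mathcal M_p^n$ is when $p$ is fixed in advance and the data are arbitrary. One might expect a small $p$ to suffice. A solution with $k$ clusters has trace $k$, so it is close in Frobenius norm to a matrix whose rank does not depend on $n$. The expectation turns out to be false. Under exact nonnegativity and exact row sums, a low-rank matrix cannot correlate groups of points whose sizes are very different, while a matrix of higher rank and the same trace can.

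### 1.1 Related Work

Barvinok [3] and Pataki [4] show that a semidefinite program with $m$ constraints has a solution of rank at most $\sqrt{2m}$. Entry-wise nonnegativity contributes $m=\Theta(n^2)$ constraints, so this count gives no useful bound here.

On the elliptope, Briët, de Oliveira Filho, and Vallentin [5] prove that rank $p$ retains a fraction $1-\Theta(1/p)$ of every PSD objective. Mei et al. [6] obtain an $O(1/p)$ loss even at local maxima. Liu, Ma, and Zhang [7] recently extended such bounds to interval constraints on off-diagonal entries. Their general a priori bound requires $p$ to exceed the degree of the constraint graph, which is $n-1$ here, and their model has no row-sum constraints. Random projections [8] give logarithmic rank when constraints or entries need only be matched approximately [9], [10].

The $k$-means relaxation is due to Peng and Wei [11]. Factorized solvers are studied in [12], [13], [14], with guarantees in [13], [14] for data on which the relaxation is exact. We know of no earlier analysis of the worst-case loss as a function of the rank.

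The closest precedent for our logarithm is the tight $\log n$ gap between singular values and discrepancy, due to Bollobás and Nikiforov [15]; see also [16]. That work compares one vector with indicator vectors. We borrow from it the grouping of coordinates by magnitude and the use of examples with many scales. The new difficulty is to control all feasible matrices of rank $p$, for $p$ up to a power of $n$.

### 1.2 Contributions

Let $\gamma_k(n,p)$ be the worst-case ratio between the rank-$p$ optimum and the convex optimum, as defined in (2) below. For every fixed $k\ge2$, this paper proves that

$$\gamma_k(n,p)=\Theta\!\left(\frac{\log p}{\log n}\right)\quad\text{for all }k\le p\le n,$$

and that

$$\gamma_k(n,p)\to\begin{cases}1,&p\gg\sqrt n,\\ 1/2,&n^{1/3}\log n\ll p\ll\sqrt n.\end{cases}$$

There is no logarithmic slack on either side of the threshold $\sqrt n$. The guarantees come from constructions that return exactly feasible matrices. The impossibility results concern the global optimum at rank $p$, so they apply to every algorithm on $\mathcal M_p^n$, on its quotient, or on nonnegative factors.

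Section 2 states the problem, and Section 3 collects the basic tools. Section 4 constructs low-rank feasible points, and Section 5 constructs hard instances. Section 6 combines the two and treats the similarity clustering objective of [1]. Section 7 concludes.

## 2 RANK-CONSTRAINED OPTIMIZATION ON STOCHASTIC MATRICES

### 2.1 Problem Formulation

For an integer $k\ge2$, let

$$\mathcal D_k^n=\{X\in\mathbb R^{n\times n}\mid X\succeq0,\ X\ge0,\ X\mathbf 1=\mathbf 1,\ \operatorname{Tr}X\le k\}.$$

A matrix satisfying the first three constraints is called *PSD stochastic*. The one-cluster solution is $J=\frac1n\mathbf 1\mathbf 1^\top$. For $A\succeq0$ and $2\le p\le n$, define

$$v_p(A)=\max\{\langle A,X-J\rangle\mid X\in\mathcal D_k^n,\ \operatorname{Rank}(X)\le p\},\tag{1}$$

$$\gamma_k(n,p)=\inf\{v_p(A)/v_n(A)\mid A\succeq0,\ v_n(A)>0\}.\tag{2}$$

If $A$ is the Gram matrix of the data and $X$ is the normalized matrix of a partition, then $\langle A,X-J\rangle$ is the between-cluster sum of squares. Thus $v_n(A)$ is the variance explained by the Peng–Wei relaxation.

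The value $v_p(A)$ is also the supremum over $Y\in\mathcal M_p^n$ with $\|Y\|_F^2\le k$. Indeed, mixing $X$ with a small amount of $J$ makes its entries positive and its trace less than $k$, without raising its rank. A small PSD perturbation that annihilates $\mathbf 1$ then makes the rank exactly $p$.

### 2.2 Notation and Terminology

The symbols $\ge$ and $|\cdot|$ act entry-wise, and $\succeq$ is the semidefinite order. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $O_k(\cdot)$ hides constants depending on $k$.

If $X$ is PSD stochastic, then $Z=X-J$ satisfies $0\preceq Z\preceq I$, $Z\mathbf 1=0$, and $\operatorname{Rank}(Z)=\operatorname{Rank}(X)-1$. Replacing $A$ by $(I-J)A(I-J)$ does not change (1). When bounding $\gamma_k$ from below, we therefore assume $A\mathbf 1=0$, so that the objective is $\langle A,X\rangle$.

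## 3 FEASIBILITY AND SKETCHING TOOLS

This section explains how to restore the row sums and the trace of a nearly feasible matrix. It then bounds the error made by a random reduction of the rank.

### 3.1 Restoring the Constraints

The first statement below is a symmetric form of the rank-one correction used in optimal transport [17].

**Lemma 1.** *Let $M\succeq0$, $M\ge0$, and $u=\mathbf 1-M\mathbf 1\ge0$. Put $\widehat M=M+uu^\top/(\mathbf 1^\top u)$, with $\widehat M=M$ if $u=0$. Then $\widehat M$ is PSD stochastic, $\widehat M\succeq M$, $\operatorname{Rank}(\widehat M)\le\operatorname{Rank}(M)+1$, and*

$$\operatorname{Tr}(\widehat M-M)=\|u\|^2/(\mathbf 1^\top u)\le\|u\|_\infty.$$

*Furthermore, if $X$ is PSD stochastic with rank at most $p$ and trace at most $k+\kappa$, where $\kappa\ge0$, then $v_p(A)\ge\langle A,X-J\rangle/(1+\kappa)$.*

*Proof:* The correction is PSD and nonnegative, and its row sums are $u$. This gives the first claim. For the second, the matrix $J+(X-J)/(1+\kappa)$ is PSD stochastic and has the same rank as $X$. Its trace is at most $k$ because $k-1\ge1$. $\square$

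### 3.2 Sketching the Spectral Tail

We use three standard facts; see [18, Ch. 2] and [19, Thm. 5.39]. Here $\xi$ is a standard Gaussian vector.

- **(F1)** In dimension $q$, $\Pr(|\|\xi\|^2/q-1|>t)\le2e^{-qt^2/8}$ for $0<t\le1$.
- **(F2)** If $\phi$ is $\ell$-Lipschitz, then $\Pr(\phi(\xi)>\mathbb E\phi(\xi)+t)\le e^{-t^2/(2\ell^2)}$.
- **(F3)** An $N\times d$ matrix of independent uniform signs has norm at most $\sqrt N+C\sqrt d+t$ with probability at least $1-2e^{-ct^2}$.

Fix $X\in\mathcal D_k^n$ and $q\le n$. As in variance-reduced trace estimation [20], we keep the top of the spectrum and sketch the rest. Let $R$ be $X$ with its $q$ largest eigenvalues set to zero. Then $0\preceq R\preceq X$ and $\|R\|\le k/q$. Let $G\in\mathbb R^{q\times n}$ have independent $\mathcal N(0,1/q)$ entries, and put

$$E=R^{1/2}(G^\top G-I)R^{1/2},\qquad w_i=R_{ii}+k/n.$$

The matrix $X+E$ is PSD and has rank at most $2q$. The weights satisfy

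$$k/n\le w_i\le2k/q,\qquad \textstyle\sum_iw_i\le2k.\tag{3}$$

**Lemma 2.** *For every $A\succeq0$, with probability at least $1/2$,*

$$\langle A,X+E\rangle\ge(1-2/\sqrt q)\langle A,X\rangle.\tag{4}$$

*If $q\ge C\log n$, then with probability greater than $1/2$,*

$$|E_{ij}|\le C\sqrt{R_{ii}R_{jj}(\log n)/q}\quad\text{for all }i,j.\tag{5}$$

*If $q\ge C\log^2n$, then with probability greater than $1/2$,*

$$\sum_i\frac{E_{ij}^4}{w_i}\le\frac{Ck\,w_j^2}{q^2}\quad\text{for all }j.\tag{6}$$

*Proof:* The variable $\langle A,E\rangle$ has mean zero and variance $\frac2q\|R^{1/2}AR^{1/2}\|_F^2\le\frac2q\langle A,X\rangle^2$. Chebyshev's inequality gives (4).

Write the columns of $R^{1/2}$ as $r_i=\sqrt{R_{ii}}\,x_i$ with unit vectors $x_i$. Applying (F1) to the vectors $G(x_i\pm x_j)$ and polarizing gives (5).

For (6), consider the seminorm $\phi(y)=(\sum_i\langle r_i,y\rangle^4/w_i)^{1/4}$. Since $\|r_i\|^2\le w_i$,

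$$\phi(y)^4\le\|y\|^2\,y^\top Ry\le(k/q)\|y\|^4.$$

Fix $j$ and set $x=x_j$. The left side of (6) equals $R_{jj}^2\,\phi(G^\top Gx-x)^4$. Because $Gx$ and $G(I-xx^\top)$ are independent, $G^\top Gx-x$ has the distribution of

$$(\|Gx\|^2-1)x+q^{-1/2}\|Gx\|(I-xx^\top)\xi,$$

with $\xi$ independent of $Gx$. Moreover,

$$\mathbb E\,\phi((I-xx^\top)\xi)^4\le3\textstyle\sum_i\|r_i\|^4/w_i\le3k.$$

By (F1) and (F2), outside an event of probability $3e^{-\sqrt q/8}$, we have both $|\|Gx\|^2-1|\le q^{-1/4}$ and $\phi((I-xx^\top)\xi)\le3k^{1/4}$. These imply $\phi(G^\top Gx-x)\le6k^{1/4}q^{-1/2}$. A union bound over $j$ finishes the proof. $\square$

## 4 CONSTRUCTION OF LOW-RANK FEASIBLE POINTS

The sketch $X+E$ may have negative entries. This section repairs them by adding a low-rank PSD matrix $H\ge|E|$, which cannot decrease the objective. The difficulty is to keep the row sums of $H$ small.

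### 4.1 Ranks Above the Square Root

**Theorem 1.** *Let $X\in\mathcal D_k^n$, $A\succeq0$, and $0<\epsilon\le1$. There is a PSD stochastic matrix $X'$ of rank at most $Ck^2\sqrt n/\epsilon^2$ such that*

$$\langle A,X'\rangle\ge(1-\epsilon)\langle A,X\rangle,\qquad \operatorname{Tr}X'\le\operatorname{Tr}X+\epsilon,\qquad\|X'-X\|_F\le\epsilon\sqrt k.$$

*Consequently, $\gamma_k(n,p)\ge1-Ck(\sqrt n/p)^{1/2}$.*

*Proof:* Set $q=\lceil C_0k^2\sqrt n/\epsilon^2\rceil$ for a large constant $C_0$. If $q>n$, take $X'=X$. Otherwise, fix a sketch that satisfies (4) and (6), and put $\eta=kn^{1/4}/\sqrt q\le\epsilon/\sqrt{C_0}$. The main step is the following.

**Lemma 3.** *There is a matrix $H\succeq0$ with $H\ge|E|$, $\operatorname{Rank}(H)\le6q$, $\operatorname{Tr}H\le C\eta$, and $H\mathbf 1\le C\eta\mathbf 1$.*

*Proof:* For integers $s\ge0$, define

$$n_s=4^{-s}n,\qquad\eta_s=2^{-s/2}\eta,\qquad I_s=\{i\mid w_i\ge k/n_s\},\qquad K_s=I_s\setminus I_{s+1}.$$

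Note that $\eta_s^4=k^4n_s/q^2$. By (3), the set $I_0$ contains every index and $|I_s|\le2n_s$. Also, $I_s$ is empty unless $4^s\le2n/q$, which implies $2^s\le q$. Every pair of indices lies, in one of its two orders, in some $I_s\times K_s$. We build one matrix $H_s$ for each nonempty $I_s$.

Split $I_s$ greedily into groups $S_l$, closing a group as soon as its total weight $w(S_l)$ reaches $2^{s+1}k/q$. By (3), there are at most $2^{-s}q+1$ groups, and each has $w(S_l)\le2^{s+2}k/q$. Define nonnegative vectors $a_l$ supported on $S_l$ and $b_l$ supported on $K_s$ by

$$a_l(i)^2=\frac{\eta_sw_i}{k},\qquad b_l(j)^2=\frac{\eta_sn_sq^2}{k^3}\sum_{i\in S_l}\frac{E_{ij}^4}{w_i}.$$

With $\tau=\eta_s/n_s$ and $f_l=a_l+b_l$, let

$$H_s=\tau\mathbf 1_{I_s}\mathbf 1_{I_s}^\top+\sum_lf_lf_l^\top.$$

This matrix is PSD and nonnegative, and its rank is at most $3\cdot2^{-s}q$. For $i\in S_l$ and $j\in K_s$, the identity for $\eta_s^4$ gives $a_l(i)b_l(j)\ge E_{ij}^2/\tau$. Hence

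$$(H_s)_{ij}\ge\tau+E_{ij}^2/\tau\ge|E_{ij}|.$$

We now apply (6) twice, using $w_j<4k/n_s$ on $K_s$. Summing over $i$ first gives

$$\textstyle\sum_lb_l(j)^2\le C\eta_s/n_s.\tag{7}$$

Summing over $j$ first, and using the symmetry of $E$, gives

$$\|b_l\|^2\le\frac{\eta_sn_sq^2}{k^3}\sum_{i\in S_l}\frac1{w_i}\cdot\frac{4k}{n_s}\cdot\frac{Ckw_i^2}{q^2}\le\frac{C\eta_sw(S_l)}k.$$

Since $\|a_l\|^2=\eta_sw(S_l)/k$ and $f_l$ is supported on $I_s$, we obtain

$$\|f_l\|^2\le C\eta_sw(S_l)/k,\qquad\|f_l\|_1^2\le C\eta_sn_sw(S_l)/k.\tag{8}$$

In particular, $\operatorname{Tr}H_s\le C\eta_s$.

The sum of row $i\in S_l$ of $H_s$ equals

$$\tau|I_s|+a_l(i)\|f_l\|_1+\textstyle\sum_{l'}b_{l'}(i)\|f_{l'}\|_1.$$

The first term is at most $2\eta_s$. By (3) and (8), the second is at most $C\eta_s\sqrt{2^sn_s}/q\le C\eta_s\sqrt n/q\le C\eta_s$. By (7), (8), and Cauchy–Schwarz, the third is at most $C\eta_s$.

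Take $H=\sum_sH_s$. The ranks, traces, and row sums are all bounded by geometric series. $\square$

Let $\Delta=E+H$, so that $0\le\Delta\le2H$. For some $\delta=C\eta$, we have $\Delta\mathbf 1\le\delta\mathbf 1$, $\operatorname{Tr}\Delta\le\delta$, and $\|\Delta\|_F\le2\|H\|_F\le2\operatorname{Tr}H\le\delta$.

The matrix $M=(X+\Delta)/(1+\delta)$ is PSD and nonnegative, and its row sums lie in $[1-\delta,1]$. By Lemma 1, $X'=\widehat M$ has rank at most $8q+1$ and trace at most $\operatorname{Tr}X+2\delta$. Since $\|X\|_F\le\sqrt k$, it also satisfies $\|X'-X\|_F\le\delta\sqrt k+2\delta$. Finally, (4) gives

$$\langle A,X'\rangle\ge\frac{1-\eta}{1+\delta}\langle A,X\rangle.$$

Taking $C_0$ large proves the three inequalities. The second part of Lemma 1 then gives the bound on $\gamma_k$. $\square$

### 4.2 Ranks Below the Square Root

With fewer columns, we discard the interactions between points whose diagonal entries are very different.

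**Theorem 2.** *Let $m\ge1$ be an integer, $T=n^{1/(m+1)}$, and $0<\delta\le1$. If $p\ge Cmk^2T(\log n)/\delta^2$, then*

$$\gamma_k(n,p)\ge\frac1{m(1+3\delta)(1+\kappa)},\qquad\kappa=\min\Big\{1,\ 2\delta+\frac6{\delta T}\Big\}.$$

*Proof:* Let $X$ attain $v_n(A)$, and order the indices so that $X_{11}\ge\dots\ge X_{nn}$. Partition them into

$$I_1=\{i\le T^2\},\qquad I_a=\{T^a<i\le T^{a+1}\}\quad(2\le a\le m).$$

Let $\mathcal P$ set the off-diagonal blocks of a matrix to zero. This map is self-adjoint and preserves positive semidefiniteness. Cauchy–Schwarz gives the standard pinching inequality $X\preceq m\mathcal P(X)$.

Take $q=\lceil C_0k^2T(\log n)/\delta^2\rceil$ with $C_0$ large. The hypothesis ensures $m(2q+1)+1\le p$. Fix a sketch that satisfies (5), and also (4) with $\mathcal P(A)$ in place of $A$. Let $\rho_i=\sqrt{R_{ii}}$ and $\nu=C\sqrt{(\log n)/q}$, so that $\Delta=E+\nu\rho\rho^\top$ obeys $0\le\Delta\le2\nu\rho\rho^\top$.

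Since $R_{ii}\le\min\{k/q,k/i\}$ and $q\ge T$, every $i\in I_a$ satisfies $|I_a|R_{ii}\le kT$. The sum of row $i$ of $\mathcal P(\Delta)$ is therefore at most

$$2\nu\sqrt{R_{ii}|I_a|k}\le2\nu k\sqrt T\le\delta.$$

Also, $\operatorname{Tr}\Delta\le2\nu k\le\delta$. Thus $M=\mathcal P(X+\Delta)/(1+2\delta)$ is PSD and nonnegative, with trace at most $k$ and rank at most $m(2q+1)$. Since $2/\sqrt q\le\delta/4$,

$$\langle A,M\rangle\ge\frac{1-2/\sqrt q}{1+2\delta}\langle A,\mathcal P(X)\rangle\ge\frac{\langle A,X\rangle}{m(1+3\delta)}.$$

It remains to bound the trace added by Lemma 1. Let $y=(X-\mathcal P(X))\mathbf 1$. Every deleted entry has an index outside $I_m$, and there are at most $n/T$ such indices. Hence $\sum_iy_i\le2n/T$.

The deficit $u=\mathbf 1-M\mathbf 1$ satisfies $\delta/3\le u_i\le\min\{1,2\delta+y_i\}$. Therefore $u_i^2\le2\delta u_i+y_i$, and $\|u\|^2/(\mathbf 1^\top u)\le\kappa$. Both parts of Lemma 1 now give the claim. $\square$

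Theorem 2 requires $p$ to be at least polylogarithmic in $n$. Smaller ranks are handled by rounding a single eigenvector.

**Proposition 1.** *For all $2\le p\le n$,*

$$\gamma_k(n,p)\ge\frac ck\cdot\frac{\log\min\{p,\log(4n)\}}{\log n}.$$

*Proof:* Put

$$h=\min\{p-1,\lceil\sqrt{\log(4n)}\rceil\},\qquad m=\max\{h,\lceil\log(2\sqrt n)/\log(2h)\rceil\}.$$

Then $m\le C\log n/\log(2h)$ and $\log(2h)\ge\frac12\log\min\{p,\log(4n)\}$.

Let $z$ be a unit top eigenvector of $A$, signed so that its positive part has squared norm at least $1/2$. For $1\le a\le m$, let $z^{(a)}$ keep only the entries of $z$ in $((2h)^{-a},(2h)^{1-a}]$. The positive entries left out are at most $1/(2\sqrt n)$, so $\sum_a\|z^{(a)}\|^2\ge1/4$. Define

$$M=\frac1{2h}\sum_a\frac{z^{(a)}z^{(a)\top}}{\|z^{(a)}\|^2},$$

where the sum runs over the $h$ pieces of largest norm, omitting zero pieces.

The pieces have disjoint supports, and the nonzero entries of each differ by a factor of at most $2h$. Hence $M\mathbf 1\le\mathbf 1$. The matrix $\widehat M$ has rank at most $p$ and trace at most $3/2$. Consequently,

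$$v_p(A)\ge\|A\|\,z^\top Mz\ge\|A\|/(8m).$$

The result follows from $v_n(A)\le(k-1)\|A\|$. $\square$

## 5 LIMITS OF THE LOW-RANK FACTORIZATION

The instances in this section place several isotropic point clouds of very different sizes in the same space $\mathbb R^d$. Cloud $a$ consists of the rows of a matrix $U_a$. The matrix $U$ stacks the $U_a$ and is padded with zero rows to have $n$ rows, and $A=UU^\top$. Superscripts such as $X^{(ab)}$ denote the corresponding blocks.

### 5.1 An Explicit Instance with Two Scales

**Theorem 3.** *For every $k$ and all $n\ge n_0(k)$, there is a matrix $A\succeq0$ with entries in $[-\frac12,\frac12]$ and the following properties.*

1. *Some PSD stochastic $X_0$ satisfies $\operatorname{Tr}X_0=k+O_k(n^{-1/2})$, $\|X_0-J\|_F=O_k(n^{-1/4})$, and $\langle A,X_0-J\rangle\ge2(k-1)-O_k(n^{-1/2})$.*
2. *Every PSD stochastic $X$ of rank at most $p$ satisfies, for all $0<t\le1$,*

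$$\langle A,X-J\rangle\le(1+t)\operatorname{Tr}(X-J)+\frac{Ck}t\Big(\frac p{\sqrt n}\Big)^{1/2}.\tag{9}$$

*Consequently, $\gamma_k(n,p)\le\frac12+C(p/\sqrt n)^{1/4}$.*

*Proof:* Choose $N=4^r\in(n/8,n/2]$, and let $d=2^r-1$ and $\ell=256k^2$. Let $x_1,\dots,x_N\in\{\pm1\}^d$ be the vectors

$$\big((-1)^{\operatorname{tr}(\alpha\zeta+\alpha'\zeta^3)}\big)_{\zeta\in\mathbb F_{2^r}\setminus\{0\}},\qquad\alpha,\alpha'\in\mathbb F_{2^r},$$

where $\operatorname{tr}$ is the field trace. These form the dual of the double-error-correcting BCH code. We use two classical properties of this code [21]:

- A product of one to four distinct coordinates averages to zero over the $x_i$.
- By the Carlitz–Uchiyama bound, $\langle x_i,x_{i'}\rangle\ge-1-2\sqrt{d+1}$.

Let $U_1$ stack $\ell$ copies of $I_d/\sqrt\ell$, and let $U_2$ have rows $x_i^\top/\sqrt N$. Both have orthonormal columns, and $\ell d+N\le n$ for large $n$. Thus $\operatorname{Tr}A=2d$ and $\|A\|_F^2=4d$. Moreover, $U_2^\top\mathbf 1=0$ and $U^\top\mathbf 1=\sqrt\ell\,\mathbf 1_d$. The entries of $A$ have magnitude at most $\max\{1/\ell,d/N\}\le1/2$.

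For the first property, let $\theta=(k-1)/(2d)$ and $M=\theta A+\frac12J$. The entries of $\theta A$ are bounded below as follows:

- Within the first cloud, they are nonnegative.
- Within the second cloud, they are at least $-O_k(d^{-1/2}/n)$.
- Between the clouds, they have magnitude $\theta/\sqrt{\ell N}\le1/(16N)\le1/(2n)$.

Hence $M\ge0$ for large $n$. Since $\|A\mathbf 1\|_\infty\le\sqrt\ell$, every row sum of $M$ is $\frac12+O_k(1/d)$. It follows that $X_0=\widehat M$ differs from $\theta A+J$ by $O_k(1/(dn))$ in each entry. This gives the estimates on the trace and the Frobenius norm. As $X_0\succeq\theta A$,

$$\langle A,X_0-J\rangle\ge\theta\|A\|_F^2-\langle A,J\rangle=2(k-1)-\ell d/n.$$

For the second property, let $Z=X-J$. The two diagonal blocks contribute at most $\operatorname{Tr}Z$ to $\langle A,Z\rangle$. Using $U_2^\top\mathbf 1=0$, we get

$$\langle A,Z\rangle\le\operatorname{Tr}Z+2\chi,\qquad\chi=\operatorname{Tr}(U_2^\top X^{(21)}U_1).$$

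Let $P$ be the orthogonal projector onto the range of $U_2^\top X^{(21)}$, which has dimension at most $p$. For each row $y_j^\top$ of $U_1$, write $Py_j=\omega_j\hat y_j$ with $\omega_j\ge0$ and $\|\hat y_j\|=1$. Then $\sum_j\omega_j^2=\operatorname{Tr}P\le p$, and

$$\chi=\frac1{\sqrt N}\sum_{i,j}X^{(21)}_{ij}\,\omega_j\langle x_i,\hat y_j\rangle.$$

Every real $s$ satisfies $s\le\frac1t+\frac t2(s^2-1)$. Because $X\ge0$, we may apply this inequality term by term with $s=\langle x_i,\hat y_j\rangle$. The columns of $X^{(21)}$ sum to at most one, so

$$\chi\le\frac1t\sqrt{\frac{p\ell d}N}+\frac t2\langle X^{(21)},Q\rangle,\qquad Q_{ij}=\frac{\omega_j(\langle x_i,\hat y_j\rangle^2-1)}{\sqrt N}.\tag{10}$$

We claim that $\|Q\|\le\sqrt2$. Given a vector $z$, consider the symmetric matrix $S=\sum_jz_j\omega_j\hat y_j\hat y_j^\top$. It equals $PU_1^\top D$, where $D$ has rows $z_j\hat y_j^\top$. Hence $\|S\|_F\le\|D\|_F=\|z\|$. The first property of the code gives

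$$\|Qz\|^2=\frac1N\sum_i(x_i^\top Sx_i-\operatorname{Tr}S)^2=2\sum_{a\ne b}S_{ab}^2\le2\|z\|^2,$$

which proves the claim.

The same property shows that the columns of $Q$ sum to zero. Factor $Z=YY^\top$, with row blocks $Y_1$ and $Y_2$ on the two clouds. Then

$$\langle X^{(21)},Q\rangle=\langle Y_2Y_1^\top,Q\rangle\le\sqrt2\,\|Y_1\|_F\|Y_2\|_F\le\operatorname{Tr}Z.$$

Substituting in (10) and using $\ell d/N\le Ck^2/\sqrt n$ proves (9).

The bound on $\gamma_k$ is trivial for $p>\sqrt n$. Otherwise, take $t=(p/\sqrt n)^{1/4}\ge n^{-1/8}$. Then (9) gives $v_p(A)\le(k-1)(1+Ct)$. The first property and Lemma 1 give $v_n(A)\ge2(k-1)/(1+t)$ for large $n$. $\square$

### 5.2 Instances with Many Scales

**Theorem 4.** *Let $n$ exceed an absolute constant, and put $L=\lceil\log n\rceil$. Let $m,T\ge2$ be integers with $2k^2T^{2m-2}L^3\le n$. Then*

$$\gamma_k(n,p)\le\frac1m\Big(1+\frac C{\sqrt L}+Cm^2\sqrt{\frac{p\log T}T}\Big).\tag{11}$$

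*If in addition $T\ge p^5$, then $\gamma_k(n,p)\le C/m$.*

*Proof:* Let $d=k^2T^{m-1}L^2$ and $N_a=LdT^{a-1}$ for $1\le a\le m$. Then $mLd\le\sum_aN_a\le n$. Let $U_a\in\mathbb R^{N_a\times d}$ have independent uniform entries $\pm N_a^{-1/2}$. The following four properties hold simultaneously with positive probability.

1. $\|U_a\|\le1+C/\sqrt L$ for every $a$.
2. For $a>b$, every submatrix formed by at most $N_b$ rows of $U_a$ has norm at most $\sigma_{a-b}$, where $\sigma_l=C\sqrt{T^{-l}\log(T^l)}$.
3. $|A_{ij}|\le3\sqrt{dL/(N_aN_b)}$ for distinct indices $i,j$ in clouds $a,b$.
4. $\langle A,J\rangle\le2/L$.

The first two follow from (F3) and $d\ge L^2$. The second uses a union bound over at most $(eT^{a-b})^{N_b}$ sets of $N_b$ rows. The third follows from Hoeffding's inequality. Each of these three fails with probability $o(1)$. The fourth holds with probability at least $1/2$ by Markov's inequality, since $\mathbb E\,\mathbf 1^\top A\mathbf 1=md$. Fix a realization with all four properties.

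We first bound $v_n(A)$ from below. Let $h$ equal $N_a^{-1/2}$ on cloud $a$ and zero on the padding. Set

$$\theta=\frac{k-1}{md},\qquad H=3\theta\sqrt{dL}\,hh^\top,\qquad M=\theta A+H.$$

The third property gives $M\ge0$. The trace and the row sums of $H$ are at most $3k\sqrt{LT^{m-1}/d}=3/\sqrt L$. The row sums of $M$ are therefore at most $6/\sqrt L+k/N_1\le1$, and $\operatorname{Tr}\widehat M\le k+3/\sqrt L$.

Since $A$ has trace $md$ and rank at most $d$, we have $\|A\|_F^2\ge m^2d$. Lemma 1 and the fourth property yield

$$v_n(A)\ge m(k-1)(1-C/\sqrt L).\tag{12}$$

Now let $X\in\mathcal D_k^n$ have rank at most $p$. Write $Z=X-J=YY^\top$ with $Y\in\mathbb R^{n\times p}$. Put $B_a=U_a^\top Y_a$ and $t_a=\|B_a\|_F^2$, where $Y_a$ is the row block of cloud $a$. Then

$$\langle A,Z\rangle=\sum_at_a+\sum_{a\ne b}\langle B_a,B_b\rangle,\qquad\sum_at_a\le(k-1)(1+C/\sqrt L).\tag{13}$$

To bound the cross terms, fix $a>b$. We use a decomposition familiar from compressed sensing [22]. Sort the entries of a vector $z$ by magnitude and cut it into consecutive pieces of $N_b$ entries. Each piece after the first has Euclidean norm at most $N_b^{-1/2}$ times the $\ell_1$ norm of its predecessor. The second property therefore gives

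$$\|U_a^\top z\|\le\sigma_{a-b}\big(\|z\|+\|z\|_1/\sqrt{N_b}\big).$$

The block $Z^{(ab)}$ has $N_b$ columns, each of $\ell_1$ norm at most $2$, and $\|Z\|_F\le\sqrt k$. Applying the last inequality to these columns gives

$$\|B_aB_b^\top\|_F=\|U_a^\top Z^{(ab)}U_b\|_F\le e_{ab}:=C\sqrt k\,\sigma_{|a-b|}.\tag{14}$$

The product $B_aB_b^\top$ has rank at most $p$, so $|\langle B_a,B_b\rangle|\le\sqrt p\,e_{ab}$. Together with (12), (13), and $\sigma_l\le\sigma_1$, this proves (11).

The last claim needs a bound on the cross terms that does not grow with $m$. Define

$$\Sigma=\sum_a\sqrt{t_a},\qquad\mu=\max_a\sum_{b\ne a}\sqrt{e_{ab}}.$$

Since $\sigma_l\le CT^{-l/3}$, we have $\mu\le Ck^{1/4}T^{-1/6}$. The arithmetic–geometric mean inequality gives

$$\textstyle\sum_{a\ne b}(t_at_b)^{1/4}\sqrt{e_{ab}}\le\mu\Sigma.\tag{15}$$

Consider the $p\times p$ matrix $W=\sum_aB_a^\top B_a/\sqrt{t_a}$, omitting indices with $t_a=0$. Its trace is $\Sigma$. For $a\ne b$, combining (14) with $\|B_aB_b^\top\|_F\le\sqrt{t_at_b}$ gives $\|B_aB_b^\top\|_F^2\le(t_at_b)^{3/4}\sqrt{e_{ab}}$. Hence

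$$\frac{\Sigma^2}p\le\|W\|_F^2=\sum_{a,b}\frac{\|B_aB_b^\top\|_F^2}{\sqrt{t_at_b}}\le Ck+\mu\Sigma,$$

and so $\Sigma\le C\sqrt{kp}+p\mu$.

Finally, $|\langle B_a,B_b\rangle|$ is at most both $\sqrt{t_at_b}$ and $\sqrt p\,e_{ab}$, and hence at most their geometric mean. By (15),

$$\sum_{a\ne b}|\langle B_a,B_b\rangle|\le p^{1/4}\mu\Sigma\le Ck^{3/4}p^{3/4}T^{-1/6}+Ck^{1/2}p^{5/4}T^{-1/3}.$$

For $T\ge p^5$, the right side is at most $Ck$. Then $v_p(A)\le Ck$ by (13), and (12) completes the proof. $\square$

## 6 APPLICATIONS TO CLUSTERING

Subsection 6.1 assembles the preceding bounds into the results announced in the introduction. Subsection 6.2 turns to nonlinear objectives.

### 6.1 The $k$-Means Relaxation

**Theorem 5.** *For all $2\le k\le p\le n$,*

$$\frac c{k\log k}\cdot\frac{\log p}{\log n}\le\gamma_k(n,p)\le C\,\frac{\log p}{\log n}.\tag{16}$$

*The factor $k\log k$ can be removed when $p\ge(Ck\log n)^4$. Furthermore, the following hold for fixed $k$ as $n\to\infty$.*

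1. *If $p/\sqrt n\to\infty$, then $\gamma_k(n,p)\to1$.*
2. *If $p/\sqrt n\to0$ and $p/(n^{1/3}\log n)\to\infty$, then $\gamma_k(n,p)\to1/2$.*
3. *If $p=\lceil n^\beta\rceil$ with $0<\beta<1$, then*

$$\frac1{\lfloor1/\beta\rfloor}-o(1)\le\gamma_k(n,p)\le\frac1{\lceil1/(2\beta)\rceil}+o(1).$$

*Proof:* Suppose first that $p\ge(Ck\log n)^4$. Take $\delta=1$ and $m=\lceil2\log n/\log p\rceil$. Then $n^{1/(m+1)}\le\sqrt p$ and $m\le3\log n/\log p\le5\log n$. Theorem 2 therefore applies and gives $\gamma_k(n,p)\ge1/(8m)$. For smaller $p$, we have

$$\log p\le C\log k\cdot\log\min\{p,\log(4n)\},$$

so Proposition 1 gives the lower bound in (16).

For the upper bound, take $T=p^5$ and $m=\lfloor\log n/(20\log p)\rfloor$. If $m<2$ or $n$ is below an absolute constant, the bound follows from $\gamma_k\le1$. Otherwise, $k^2T^{2m-2}\le p^{10m}\le\sqrt n$, and Theorem 4 gives $\gamma_k(n,p)\le C/m$.

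The first limit follows from Theorem 1. The second follows from Theorem 3 and from Theorem 2 with $m=2$ and $\delta\to0$ sufficiently slowly.

For the lower bound in the third statement, use Theorem 2 with $m=\lfloor1/\beta\rfloor$ and $\delta=1/\log n$. For the upper bound, let $m=\lceil1/(2\beta)\rceil$; the case $m=1$ is trivial. If $m\ge2$, choose $\beta'$ with $\beta<\beta'<1/(2m-2)$ and apply (11) with $T=\lceil n^{\beta'}\rceil$. $\square$

### 6.2 Similarity Clustering

The framework of [1] allows any smooth objective $g$. Its main experiments use the similarity clustering program of [23], which for a fully observed similarity matrix $W$ minimizes

$$g(X)=\tfrac12\|W-X\|_F^2+\lambda\operatorname{Tr}X\tag{17}$$

over PSD stochastic matrices. Rank of order $\sqrt n$ suffices to compete with any point of bounded trace.

**Proposition 2.** *Let $g$ have an $L_g$-Lipschitz gradient, in Frobenius norm, on the symmetric matrices. For every $X\in\mathcal D_k^n$ and $0<\epsilon\le1$, some PSD stochastic $X'$ of rank at most $Ck^2\sqrt n/\epsilon^2$ satisfies*

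$$g(X')\le g(X)+3\epsilon k\|\operatorname{Grad}g(X)\|+\tfrac12L_g\epsilon^2k.$$

*Proof:* Let $\Gamma=\operatorname{Grad}g(X)$, and apply Theorem 1 with $A=\|\Gamma\|I-\Gamma$. Since $0\preceq A\preceq2\|\Gamma\|I$,

$$\langle\Gamma,X'-X\rangle=\|\Gamma\|\operatorname{Tr}(X'-X)-\langle A,X'-X\rangle\le(1+2k)\epsilon\|\Gamma\|.$$

The Taylor remainder is at most $\frac12L_g\|X'-X\|_F^2\le\frac12L_g\epsilon^2k$. $\square$

Below rank $\sqrt n$, the trace penalty in (17) turns the factor-two loss of Theorem 3 into a loss of almost all the available improvement.

**Proposition 3.** *Let $\lambda=3/2$. For large $n$, there is a matrix $W\succeq0$ with entries in $[0,1]$ for which the minimum of (17) is at most $g(J)-\frac12+o(1)$, while every PSD stochastic $X$ of rank at most $p$ satisfies*

$$g(X)\ge g(J)+\tfrac14\operatorname{Tr}(X-J)-C(p/\sqrt n)^{1/2}.\tag{18}$$

*Proof:* Take $A$ from Theorem 3 with $k=2$, and set $W=A+\frac12\mathbf 1\mathbf 1^\top$. For $Z=X-J$, the identity $Z\mathbf 1=0$ gives

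$$g(J)-g(X)=\langle A,Z\rangle-\tfrac32\operatorname{Tr}Z-\tfrac12\|Z\|_F^2.$$

At $X_0$, the right side is at least $\frac12-o(1)$. Inequality (9) with $t=1/4$ gives (18). $\square$

This example bears on the rank-increasing procedure in [1], whose experiments stop once $Y$ is nearly rank deficient. Suppose that $p=o(\sqrt n)$. By (18), every feasible $Y$ with $g(YY^\top)\le g(J)$ has $\operatorname{Tr}(YY^\top-J)=o(1)$. All its singular values except the first therefore tend to zero. For large $n$, a test with a fixed tolerance accepts such a point already at $p=2$, although it achieves a vanishing fraction of the possible improvement over $J$. This observation concerns only the numerical test, not the exact rank-deficiency condition of [1].

## 7 CONCLUSION

For a fixed number of clusters, factorizing a PSD stochastic matrix with $p$ columns retains a fraction $\Theta(\log p/\log n)$ of the relaxation's explained variance in the worst case. Rank of order $\sqrt n$ is necessary and sufficient for near-optimality, and below that order the fraction has a plateau at exactly one half.

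These are worst-case statements about the improvement over the one-cluster solution. They do not give multiplicative bounds for the residual $k$-means cost, nor do they assert that local search finds the rank-$p$ optimum. For $p=n^\beta$ with $\beta\le1/3$, Theorem 5 determines the ratio only within a factor of two. Its exact value there, and the optimal dependence on $k$ and $\epsilon$ in Theorem 1, remain open.
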